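# HOW FAR CAN SMOOTHING THE RESPONSE IMPROVE CROSS-VALIDATED CONDITIONAL DISTRIBUTION AND QUANTILE ESTIMATORS?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Lin & Racine (2013) choose the bandwidths of a kernel conditional distribution function (CDF) estimator by cross-validation. With $q$ relevant continuous covariates, their theory gives squared error of order $n^{-4/(4+q)}$ whether or not the response is smoothed. We show that smoothing the response can change this rate. We consider smooth models, trimmed covariates, vanishing bandwidths, and a response weight that is positive unless the model is analytic. For $q=1$ we classify the attainable rates, and show that smoothing the response improves the exponent exactly when the CDF solves a certain elliptic equation. With the Gaussian kernel the error then has order $n^{-8/9}$ or is $O_p(n^{-1+\varepsilon})$ for every $\varepsilon>0$, with nothing in between. For every $q$ we give Cauchy and normal inverse Gaussian models in which Gaussian-kernel cross-validation attains the rate $(\log n)^{q/2}/n$, with the best constant available to any bandwidth choice, while the unsmoothed estimator cannot beat $n^{-4/(4+q)}$.

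## 1. Introduction

Smoothing an empirical distribution function reduces its mean squared error only at second order (Azzalini (1981), Reiss (1981)). For conditional CDFs, expansions involving both a response and a covariate bandwidth appear in Yu & Jones (1998), Hansen (2004) and Li & Racine (2008). Hansen (2004), the closest earlier study of our question, uses the leading terms of the mean integrated squared error to measure the efficiency gained by smoothing the response.

Li, Lin & Racine (2013), henceforth LLR, choose all the bandwidths by cross-validation. (We use the numbering of their working paper.) Their Theorem 2.2 gives covariate bandwidths of order $n^{-1/(4+q)}$ for both the smoothed and the unsmoothed estimator. This suggests that smoothing the response can at best improve a constant.

It can do much more. Let $X$ be uniform on $[0,1]^q$ and let $Y=(1+X_1+\dots+X_q)T$, where $T$ is an independent Cauchy variable. The unsmoothed estimator has trimmed squared error of order at least $n^{-4/(4+q)}$. The smoothed estimator, with a Gaussian kernel and LLR's criterion, has error of exact order $(\log n)^{q/2}/n$. The reason is that the Cauchy CDF is harmonic in its argument and its scale. The two smoothing biases can therefore cancel to every order, and we prove that cross-validation finds the bandwidths at which they do.

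Playing two bandwidths against each other to remove a leading bias term is not new. Hall & Kang (2005) and Arai & Ichimura (2018) study it for problems governed by finitely many points. Here the cancellation must hold throughout a region. This leads to a partial differential equation, and the fact that its solution is a CDF restricts the higher order terms enough for us to classify them. Our rates concern individual distributions, so they do not conflict with the minimax bounds of Pic, Dombry, Naveau & Taillardat (2023) and Kunkel, Trabs & Gneiting (2026).

Section 2 shows that cross-validation tracks the exact bias, even when its leading terms vanish. Section 3 classifies the rates for one covariate. Section 4 gives the nearly parametric examples and a lower bound for any number of covariates. Section 5 treats quantiles. The proofs are in the appendices.

## 2. Conditional CDF Cross-Validation Without a Leading Bias Term

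Let $Y$ be scalar, let $X\in\mathbb R^q$ have density $f$, and let $F(y|x)$ be the conditional CDF. Write $\gamma=(h_0,h_1,\dots,h_q)$, $H=h_1\cdots h_q$ and $W_h(u)=\prod_{s=1}^q h_s^{-1}w(u_s/h_s)$. With $G$ the CDF of the kernel $w$, LLR's smoothed estimator is

$$\hat F(y|x)=\frac{\sum_j G((y-Y_j)/h_0)\,W_h(x-X_j)}{\sum_j W_h(x-X_j)}. \tag{1}$$

For $h_0=0$ we read $G((y-Y_j)/h_0)$ as $\mathbf I(Y_j\le y)$, which gives their unsmoothed estimator. With a trimming set $I$ and a response weight $M$, their criterion is

$$CV(\gamma)=\frac1n\sum_i \mathbf I(X_i\in I)\int\{\mathbf I(Y_i\le y)-\hat F_{-i}(y|X_i)\}^2M(y)\,dy, \tag{2}$$

where $\hat F_{-i}$ omits observation $i$. The corresponding loss is $ISE(\gamma)=\|\hat F-F\|^2$, where

$$\|g\|^2=\int_I\int g(y,x)^2M(y)f(x)\,dy\,dx .$$

We use the following conditions.

**Condition 1.** *The observations are i.i.d., $f$ is bounded, and $I$ is a compact box with nonempty interior. On an open set $\mathcal U\supset I$, $f$ is bounded away from zero. The functions $f$ and $F$ have bounded derivatives of every order on $\mathcal U$ and $\mathbb R\times\mathcal U$, respectively.*

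**Condition 2.** *$w$ is a symmetric Lipschitz probability density with variance one, and $w(v)\le Ce^{-c|v|}$ for some $c,C>0$.*

**Condition 3.** *$M$ is a bounded probability density. Either $M>0$ almost everywhere, or $F$ is real analytic on $\mathbb R\times\mathcal U$.*

**Condition 4.** *$\hat\gamma$ minimizes (2) over $\Gamma_n=\{\gamma\in[0,\eta_n]^{q+1}:H\ge n^{\epsilon_0-1}\}$, where $0<\epsilon_0<4/(4+q)$, $\eta_n\to0$ and $\eta_n\sqrt{\log n}\to\infty$.*

Unit variance is only a normalization. Our explicit examples are analytic, so for them $M$ may have bounded support, as in LLR. We write $\Gamma_n^0$ for the part of $\Gamma_n$ with $h_0=0$.

Define the exact smoothing bias by $b_\gamma=\bar F_\gamma-F$, where

$$\bar F_\gamma(y|x)=E\big[G((y-Y)/h_0)W_h(x-X)\big]/f_h(x),\qquad f_h=W_h*f .$$

With $\nu_0=(\int w^2)^q$, put

$$R_n(\gamma)=\|b_\gamma\|^2+\frac{\Sigma}{nH},\qquad \Sigma=\nu_0\int_I\int F(1-F)M\,dy\,dx>0,\qquad r_n=\min_{\Gamma_n}R_n .$$

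Let $C_n$ be (2) with $F$ in place of $\hat F_{-i}$. It does not depend on $\gamma$.

**Theorem 2.1.** *Assume Conditions 1–4. Let $\ell_n=\log\log n$ if $w$ is Gaussian, and $\ell_n=\log n$ otherwise. For every $\varepsilon>0$,*

$$\sup_{\Gamma_n}\big\{|CV-C_n-R_n|+|ISE-R_n|-\varepsilon R_n\big\}^+=O_p(\ell_n/n). \tag{3}$$

*Hence $ISE(\hat\gamma)$ and $R_n(\hat\gamma)$ are $O_p(r_n+\ell_n/n)$. If $nr_n/\ell_n\to\infty$, then $ISE(\hat\gamma)$, $R_n(\hat\gamma)$ and $\inf_{\Gamma_n}ISE$ all equal $r_n(1+o_p(1))$. The same statements hold with $\Gamma_n^0$ in place of $\Gamma_n$ throughout.*

The proof is in Appendix A. The theorem is of the type proved by Härdle & Marron (1985), whose bandwidths are polynomially small. We need logarithmic bandwidths, and for $q=1$ we need the remainder $\log\log n/n$ because the risk can be smaller than $\log n/n$.

## 3. Attainable Rates: One Covariate

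### 3.1. The classification

Let $q=1$ and define

$$L=\partial_x^2+2(f'/f)\partial_x,\qquad V=f''/f .$$

The leading term of $b_\gamma$ is $(h_0^2F_{yy}+h_1^2LF)/2$. We call the model *balanced with ratio* $a\ge0$ if

$$LF+aF_{yy}=0\quad\text{on }\mathbb R\times I. \tag{4}$$

The ratio is unique because $F_{yy}\not\equiv0$. Let $\kappa_j$ be the $j$th cumulant of $w$. Define $m$ by the following table, with $\min\emptyset=\infty$.

| Model | $V$ on $I$ | $m$ |
|---|---|---|
| not balanced | arbitrary | $1$ |
| balanced | not constant | $2$ |
| balanced, $a>0$ | a nonzero constant | $\min\{j\ge2:\kappa_{2j}\ne0\}$ |
| balanced, $a>0$ | zero | $\min\{j\ge2\text{ even}:\kappa_{2j}\ne0\}$ |
| balanced, $a=0$ | constant | $\infty$ |

**Theorem 3.1.** *Let $q=1$. Assume Conditions 1–4 and $F_x\not\equiv0$ on $\mathbb R\times I$.*

*(i) If $m<\infty$, there are constants $c_1,c_2\in(0,\infty)$ such that*

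$$n^{\frac1{4m+1}}\hat h_1\xrightarrow{p}c_1,\qquad n^{\frac{4m}{4m+1}}ISE(\hat\gamma)\xrightarrow{p}c_2,\qquad n^{\frac{4m}{4m+1}}\inf_{\Gamma_n}ISE\xrightarrow{p}c_2 .$$

*If the model is also balanced, then $\hat h_0^2/\hat h_1^2\xrightarrow{p}a$.*

*(ii) If $m=\infty$, then $ISE(\hat\gamma)=O_p(n^{-1+\varepsilon})$ for every $\varepsilon>0$.*

*(iii) If $LF\not\equiv0$ on $\mathbb R\times I$, then $n^{4/5}\inf_{\Gamma_n^0}ISE\xrightarrow{p}c_3\in(0,\infty)$. Otherwise, cross-validation over $\Gamma_n^0$ already attains the rate in (i) or (ii).*

Thus smoothing the response improves the exponent if and only if (4) holds with $a>0$. The last limit in (i) is a lower bound for every selector with values in $\Gamma_n$, including one that knows $F$.

**Corollary 3.2.** *In the setting of Theorem 3.1:*

*(i) For the Gaussian kernel, $m\in\{1,2,\infty\}$.*

*(ii) Suppose the model is balanced with $a>0$. Then $m<\infty$ for every compactly supported kernel, and $m=2$ whenever $\kappa_4\neq0$.*

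*(iii) Every integer $m\ge2$ occurs for some kernel and some model balanced with $a>0$.*

The Epanechnikov, biweight and triangular kernels all have $\kappa_4\ne0$. The choice among nonnegative second order kernels can therefore decide between the rate $n^{-8/9}$ and a nearly parametric rate.

### 3.2. Balanced models

**Theorem 3.3.** *Let $q=1$, let $f$ satisfy Condition 1, and let $a>0$.*

*(i) Suppose $F(y|x)=\Psi((y-\mu(x))/\sigma(x))$, where $\mu,\sigma,\Psi$ are smooth, $\sigma>0$ and $\Psi'>0$. Then (4) holds if and only if there are $\nu>0$, $y_0\in\mathbb R$ and $x_0\notin I$ such that, for $x\in I$,*

$$Y\mid X=x\ \sim\ y_0+\sqrt{a/\nu}\,|x-x_0|\,T_\nu,\qquad f(x)\propto|x-x_0|^{(1-\nu)/2}.$$

*Here $T_\nu$ is a Student variable with $\nu$ degrees of freedom.*

*(ii) For every such $f$ and $a$, some conditional CDF satisfies both Condition 1 and (4).*

For example, let $X$ have the Pareto density $x^{-2}$ on $[1,\infty)$, let $Y=XT_5$ with $T_5$ independent of $X$, and let $I\subset(1,\infty)$. For every kernel satisfying Condition 2, we get $\hat h_0/\hat h_1\xrightarrow{p}\sqrt5$ and an error of exact order $n^{-8/9}$.

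Part (ii) also shows that LLR's Theorem 2.2 needs a further hypothesis in the smoothed case. Take $f$ standard normal, so that $V=x^2-1$. The model constructed in the proof is analytic near $I$ by elliptic regularity, and it can be joined smoothly to a fixed CDF away from $I$. It meets their smoothness conditions. It also meets their nondegeneracy condition (B.10), which involves only covariate bandwidths. Yet $\hat h_1$ has order $n^{-1/9}$.

Exact balance is not generic, but approximate balance also helps. When $m=1$, the proof of Theorem 3.1 gives

$$c_2/c_3=\Big(\min_{a\ge0}\|LF+aF_{yy}\|\big/\|LF\|\Big)^{2/5}.$$

For $Y=XT_\nu$ with $X$ uniform on $[1,2]$, this ratio tends to zero as $\nu\to1$.

## 4. Attainable Rates: Several Covariates

Fix $\theta\ge0$, $\beta_0>0$ and $\beta=(\beta_1,\dots,\beta_q)'$ with positive entries. Put $\sigma(x)=\beta_0+\beta'x$ and consider the model

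$$f(x)\propto e^{-\theta\beta'x}\ \text{ on }[0,1]^q,\qquad E[e^{i\omega Y}|X=x]=\exp\big\{-\sigma(x)\big(\sqrt{\theta^2+\omega^2}-\theta\big)\big\}. \tag{5}$$

For $\theta=0$ this is a Cauchy model with linear scale and uniform design. For $\theta>0$ the response is normal inverse Gaussian (Barndorff-Nielsen (1997)) and has moments of all orders.

**Theorem 4.1.** *In model (5), let $I=[\delta,1-\delta]^q$ with $0<\delta<1/2$. Let $w$ be Gaussian, let $M$ be any bounded probability density, and assume Condition 4. Then:*

*(i) $\sqrt{\log n}\,\hat h_s\xrightarrow{p}\delta$ for $s=1,\dots,q$, and $\sqrt{\log n}\,\hat h_0\xrightarrow{p}\delta\sqrt{\beta'\beta}$.*

*(ii) Both $ISE(\hat\gamma)$ and $\inf_{\Gamma_n}ISE$ equal*

$$\frac{\Sigma}{\delta^q}\,\frac{(\log n)^{q/2}}{n}\,(1+o_p(1)).$$

*(iii) $n^{4/(4+q)}\inf_{\Gamma_n^0}ISE$ converges in probability to a positive constant.*

In these models one extra bandwidth reduces the cost of dimension from a power of $n$ to a power of $\log n$. The procedure uses no knowledge of (5).

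The constant depends on $\delta$ because the remaining bias comes from the edge of the design. The next theorem shows that, for a design of full support, the gain in rate cannot persist over arbitrarily large boxes.

**Theorem 4.2.** *Suppose Condition 1 holds for every box $I\subset\mathbb R^q$, Conditions 2–4 hold with $M>0$ almost everywhere, and $\partial F/\partial x_s\not\equiv0$ for each $s$. Then there is a box $I_*$ such that, for every box $I\supset I_*$, both $n^{4/(4+q)}ISE(\hat\gamma)$ and $n^{4/(4+q)}\inf_{\Gamma_n}ISE$ converge in probability to the same positive constant.*

## 5. Consequences for Conditional Quantile Functions

Let $q_\alpha(x)$ be the conditional $\alpha$-quantile. Let $\hat q_\alpha(x)$ solve $\hat F(y|x)=\alpha$ at the bandwidths $\hat\gamma$.

**Theorem 5.1.** *Under the assumptions of Theorem 4.1, for $\alpha\in(0,1)$ and $x$ in the interior of $I$,*

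$$\sqrt{n\hat h_1\cdots\hat h_q}\,\{\hat q_\alpha(x)-q_\alpha(x)\}\xrightarrow{d}N\Big(0,\ \frac{\alpha(1-\alpha)\nu_0}{f(x)F_y(q_\alpha(x)|x)^2}\Big).$$

The rate is $n^{-1/2}(\log n)^{q/4}$, compared with $n^{-2/(4+q)}$ in LLR's Theorem 4.1. There is also no bias term to subtract.

## 6. Conclusion

Smoothing the response can move a cross-validated conditional CDF estimator from the usual nonparametric rate to within a logarithmic factor of the parametric one. For one covariate, and under Conditions 1–4, the exponent is determined by equation (4), the function $f''/f$ and the cumulants of the kernel. For several covariates we have sharp examples and a lower bound, but no full classification. We have not treated discrete covariates or LLR's summation version of (2).

## Appendix A: Proof of Theorem 2.1

We use U-statistic decompositions, as LLR do, but we leave the bias unexpanded. The notation is as follows.

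1. The constants $c,C>0$ do not depend on $n$ or $\gamma$. All $o_p$ terms are uniform on $\Gamma_n$. We write $Z_i=(X_i,Y_i)$ and $P_n\psi=n^{-1}\sum_i\psi(Z_i)$.
2. The norm and inner product of $L^2(M(y)dy)$ are $|\cdot|_M$ and $\langle\cdot,\cdot\rangle_M$. The inner product belonging to $\|\cdot\|$ is $\langle\cdot,\cdot\rangle$.
3. Let $G_j=G((\cdot-Y_j)/h_0)$ and $e_j=\mathbf I(Y_j\le\cdot)-F(\cdot|X_j)$.
4. For $x\in I$, let $b(x)=b_\gamma(\cdot|x)$ and
$$\xi_j(x)=\frac{W_h(x-X_j)}{f_h(x)}\{G_j-\bar F_\gamma(\cdot|x)\},\qquad \zeta_j(x)=\frac{W_h(x-X_j)}{f_h(x)}-1.$$
All three are set to zero outside $I$. Both $\xi_j(x)$ and $\zeta_j(x)$ have mean zero, and $f_h\ge c$ on $I$ for large $n$.
5. Let $S$ and $D$ be the sample averages of the $\xi_j$ and the $\zeta_j$. Let $S_i$ and $D_i$ be the averages over $j\neq i$, evaluated at $X_i$.

For $x\in I$ we have the identity

$$\hat F-F=b+S/(1+D), \tag{A.1}$$

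and likewise for the leave-one-out estimator. Besides the inequalities of Bernstein and Rosenthal, we use two published results.

**Moments of canonical U-statistics.** A kernel $Q(Z_1,\dots,Z_r)$ is *canonical* if integrating out any one argument gives zero. For such a kernel and $k\ge2$, with sums over distinct indices,

$$E\Big|\sum Q(Z_{i_1},\dots,Z_{i_r})\Big|^k\le C_{k,r}\,E\Big(\sum Q(Z_{i_1},\dots,Z_{i_r})^2\Big)^{k/2}. \tag{A.2}$$

This combines the randomization inequality with the Khintchine inequality for Rademacher chaos (de la Peña & Giné (1999, Sections 3.2 and 3.5)).

**Sign patterns.** A list of $J$ real polynomials of degree at most $p\ge1$ in $q+1$ variables takes at most $(CJp)^{q+1}$ different sign vectors in $\{-1,0,1\}^J$ (Warren (1968), Pollack & Roy (1993)).

**Blocks and envelopes.** Cover $\Gamma_n$ by the blocks $[0,1]\times\prod_{s=1}^q[\bar h_s/2,\bar h_s]$ that meet it, where $\bar h_s\in\{\eta_n,\eta_n/2,\dots\}$. There are $O(\log^qn)$ blocks. With $\bar H=\prod_s\bar h_s$, we have $n\bar H\ge n^{\epsilon_0}$ and $\sum_{\rm blocks}\bar H^{1/2}\le C\eta_n^{q/2}$. On a block, put

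$$d(\gamma,\gamma')=|h_0-h_0'|+\sum_{s=1}^q\frac{|h_s-h_s'|}{\bar h_s},\qquad \Lambda(u)=1+\bar H^{-1}\exp\Big(-c\sum_{s=1}^q\frac{|u_s|}{\bar h_s}\Big),$$

and $\Lambda_{ij}=\Lambda(X_i-X_j)$. A family $Q_\gamma$ *has envelope* $\mathcal E$ if, on every block,

$$|Q_\gamma|\le C\mathcal E,\qquad |Q_\gamma-Q_{\gamma'}|\le C\,d(\gamma,\gamma')^{1/2}\mathcal E .$$

For functions of $y$ we use $|\cdot|_M$ in this definition. Envelopes multiply under products and integrate under expectations.

Taking the geometric mean of the Lipschitz and tail bounds in Condition 2 shows that $W_h(u)$ has envelope $\Lambda(u)$. The function $G_j$ has envelope 1, because

$$|G_j-G_j'|_M^2\le C\int|G(v/h_0)-G(v/h_0')|\,dv\le C|h_0-h_0'|.$$

Hence $b(x)$ has envelope 1, while $\xi_j(x)$ and $\zeta_j(x)$ have envelope $\Lambda(x-X_j)$. Since $f$ is bounded,

$$\Lambda_{12}\le C/\bar H,\qquad E[\Lambda_{12}|X_1]\le C,\qquad E[\Lambda_{12}\Lambda_{13}|X_2,X_3]\le C\Lambda_{23}, \tag{A.3}$$

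where $c$ is halved on the right of the last inequality.

**Proof of Theorem 2.1.** Define

$$\psi^{(1)}(Z_i)=|b(X_i)|_M^2-\|b\|^2,\qquad \psi^{(2)}(Z_i)=\langle b(X_i),e_i\rangle_M,\qquad \psi^{(3)}(Z_i)=\langle b,\xi_i\rangle .$$

Insert (A.1) into $ISE$ and $CV$, and expand $1/(1+D)$ using Lemma A.1 below. The discarded terms are at most $C(nH)^{-4/5}\{\bar b+(nH)^{-2/5}\}$, where $\bar b^2$ is $\|b\|^2$ or $n^{-1}\sum_i|b(X_i)|_M^2$. Therefore

$$ISE=\|b\|^2+2P_n\psi^{(3)}+\|S\|^2+o_p(R_n),$$

$$CV-C_n=\|b\|^2+P_n\psi^{(1)}-2P_n\psi^{(2)}+2A_1+A_2+o_p\big(R_n+|P_n\psi^{(1)}|\big),$$

where

$$A_1=\frac1n\sum_i\langle S_i,b(X_i)-e_i\rangle_M,\qquad A_2=\frac1n\sum_i\langle S_i,S_i+2D_ie_i\rangle_M .$$

The term $A_1$ is a U-statistic with kernel $\langle\xi_j(X_i),b(X_i)-e_i\rangle_M$ and envelope $\Lambda_{ij}$. Integrating out $Z_j$ gives zero, and integrating out $Z_i$ gives $\psi^{(3)}(Z_j)$. By Lemma A.2, $A_1=P_n\psi^{(3)}+o_p(1/(nH))$.

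Next,

$$A_2=\frac1{n(n-1)^2}\sum_i\sum_{j,l\ne i}Q_{ijl},\qquad Q_{ijl}=\langle\xi_j(X_i),\,\xi_l(X_i)+2\zeta_l(X_i)e_i\rangle_M .$$

For $j\neq l$, the kernel $Q_{ijl}$ has mean zero in $Z_j$ and in $Z_l$, and integrating out $Z_i$ gives $\langle\xi_j,\xi_l\rangle$. It is thus the sum of a canonical kernel of order two and one of order three. By (A.3) and Lemma A.2, these terms contribute $o_p(1/(nH))$.

For $j=l$, the kernel $HQ_{ijj}$ has envelope $\Lambda_{ij}$. Its mean is $HE\|\xi_1\|^2$, which equals $\Sigma+o(1)$ by a change of variables and dominated convergence. Its centered first order projections have envelope 1. Hoeffding's decomposition and Lemma A.2 now give $A_2=(\Sigma+o_p(1))/(nH)$.

Similarly, $H\|\xi_j\|^2$ has envelope 1, so

$$\|S\|^2=n^{-2}\sum_j\|\xi_j\|^2+n^{-2}\sum_{j\ne l}\langle\xi_j,\xi_l\rangle=\frac{\Sigma+o_p(1)}{nH}.$$

Lemma A.3 bounds the three terms $P_n\psi^{(k)}$, which proves (3). The other assertions follow by comparing $CV$ at $\hat\gamma$ and at a minimizer of $R_n$. □

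**Lemma A.1.** *With probability tending to one, $|S(x)|_M$, $|D(x)|$, $|S_i|_M$ and $|D_i|$ are at most $C(nH)^{-2/5}$ for all $\gamma\in\Gamma_n$, $x\in I$ and $i\le n$.*

*Proof.* Rosenthal's inequality for each $y$, followed by Jensen's inequality, gives $E|S(x)|_M^k+E|D(x)|^k\le C_k(nH)^{-k/2}$. So the bound for $S$ and $D$ fails at a given $(\gamma,x)$ with probability $O(n^{-k\epsilon_0/10})$. The summands are Hölder continuous in $(\gamma,x)$ with constants polynomial in $n$. A union bound over a grid of polynomial size, with $k$ large, gives uniformity. Omitting one observation changes the averages by $O(1/(nH))$. □

**Lemma A.2.** *Let $Q_\gamma$ be canonical of order $r$, and let $\mathbb U_\gamma$ be its average over distinct indices. If $r=1$ and the envelope is 1, then $\mathbb U_\gamma=o_p(1)$. If $r=2$ and the envelope is $\Lambda_{12}$, or $r=3$ and the envelope is $\Lambda_{12}\Lambda_{13}+\Lambda_{23}$, then $\mathbb U_\gamma=o_p(1/(nH))$.*

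*Proof.* Given $X_i$, the sum $\sum_{j\ne i}\Lambda_{ij}^2$ has independent terms that are bounded by $C/\bar H^2$ and have mean at most $C/\bar H$. Since $n\bar H\ge1$, each of its $L^k$ norms is $O(n/\bar H)$. For $r=1,2,3$, the sum of squared envelopes therefore has $L^k$ norms of order $n$, $n^2/\bar H$ and $n^3/\bar H^2$, respectively.

Apply (A.2) to $Q_\gamma$ and to $Q_\gamma-Q_{\gamma'}$, with $k>2(q+1)$. Kolmogorov's chaining bound shows that $E\sup_{\rm block}|\mathbb U_\gamma|$ is at most a constant times

$$n^{-1/2},\qquad \frac{\bar H^{1/2}}{n\bar H},\qquad \frac{n^{-1/2}}{n\bar H},$$

respectively. The sums of $n^{-1/2}$ and of $\bar H^{1/2}$ over all blocks tend to zero. □

**Lemma A.3.** *Let $\psi_\gamma$ be any of $\psi^{(1)},\psi^{(2)},\psi^{(3)}$. For every $\varepsilon>0$,*

$$\sup_{\Gamma_n}\{|P_n\psi_\gamma|-\varepsilon\|b_\gamma\|^2\}^+=O_p(\ell_n/n).$$

*Proof.* Each $\psi_\gamma$ has mean zero, envelope 1 and variance at most $C\|b_\gamma\|^2$. For $\psi^{(3)}$, the variance bound follows from $|\psi^{(3)}(Z_i)|\le C\int|b(x)|_MW_h(x-X_i)\,dx$ and Jensen's inequality. Bernstein's inequality gives

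$$P\big(|P_n\psi_\gamma|>\varepsilon\|b_\gamma\|^2+C_\varepsilon t/n\big)\le2e^{-t}. \tag{A.4}$$

A union bound over a grid of polynomial size proves the lemma with $\ell_n=\log n$.

Now let $w$ be Gaussian. By Hölder continuity we may assume $h_0\ge n^{-2}$, at a cost of $O(1/n)$. By the bound just proved, applied with $\varepsilon/2$, we may also restrict attention to the set $\Gamma^*$ on which $\|b_\gamma\|\le n^{-1/2}\log n$.

Cover $\Gamma^*$ by $O(\log^{q+1}n)$ patches $\{|h_s/\tilde h_s-1|\le\rho,\ 0\le s\le q\}$, where $\rho$ is a small constant. On the corresponding complex polydisc of radius $3\rho$, the scaled Gaussian densities are holomorphic in the bandwidths. They also stay within $O(\rho)$, in $L^1$, of their values at the center. So $|f_h|\ge c$ there. Extending the inner products bilinearly, $\psi_\gamma(Z)$ is holomorphic in $\gamma$ and bounded uniformly in $Z$.

By Cauchy's estimates, a Taylor polynomial of degree $O(\log n)$ approximates $\psi_\gamma(Z)$ to within $1/n$ on the patch. Its coefficients have mean zero because $E\psi_\gamma\equiv0$. After orthonormalizing them, the polynomial takes the form $\sum_kc_k(\gamma)\varphi_k(Z)$. Here the $\varphi_k$ are centered and orthonormal, and the $c_k$ are real polynomials of degree $O(\log n)$.

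Let $J=O(\log^{2q+2}n)$ bound the total number of functions $\varphi_k$ over all patches. Then $\sum_k|P_n\varphi_k|=O_p(Jn^{-1/2})$, and $|c_k(\gamma)|\le Cn^{-1/2}\log n$ on $\Gamma^*$.

Group the points of $\Gamma^*$ in each patch according to the signs of $J\sqrt n\,c_k(\gamma)-j$, for all $k$ and all integers $|j|\le CJ\log n+1$. The sign pattern bound shows that there are at most $(\log n)^C$ groups. Within a group, each $c_k$ varies by at most $1/(J\sqrt n)$. Hence $P_n\psi_\gamma$ varies by $O_p(1/n)$, simultaneously for all groups.

From each group choose a point at which $\|b_\gamma\|^2$ is within $1/n$ of its infimum over the group. Applying (A.4) at these points, with $t$ a large multiple of $\log\log n$, completes the proof. □

## Appendix B: Proofs of Theorem 3.1, Corollary 3.2 and Theorem 3.3

We use two facts repeatedly.

1. By Condition 3, a linear combination of derivatives of $F$, with coefficients continuous in $x$, has norm zero only if it vanishes on $\mathbb R\times I$.
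2. For each $x\in I$, the functions $\partial_y^kF(\cdot|x)$, $k\ge0$, are linearly independent. To see this, differentiate a linear relation once and take Fourier transforms. A polynomial times the conditional characteristic function then vanishes identically. The characteristic function is nonzero near the origin, so the polynomial is zero.

Write $t_0=h_0^2$, $t=h_1^2$ and $u=fF$. If $v_0,v_1$ are independent with density $w$, then

$$f_h(x)\bar F_\gamma(y|x)=E\,u(y+h_0v_0,\,x+h_1v_1).$$

Let $K(z)=\sum_{j\ge1}\kappa_{2j}z^j/(2j)!$. The event $x+h_1v_1\notin\mathcal U$ has exponentially small probability. Taylor's theorem therefore gives the asymptotic series

$$\bar F_\gamma\sim\frac{\exp\{K(t_0\partial_y^2)+K(t\partial_x^2)\}\,u}{\exp\{K(t\partial_x^2)\}\,f}. \tag{B.1}$$

The right side is a formal power series in $(t_0,t)$. Truncating it at total degree $k$ leaves an error $O((t_0+t)^{k+1})$, uniformly on $\mathbb R\times I$. Its terms of degree one are $(t_0F_{yy}+tLF)/2$.

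**Proof of Theorem 3.1.** Suppose first that $m<\infty$. For a balanced model, let $A$ be the function in Lemma B.1 below. For an unbalanced model, set $a=0$ and $A=LF/2$. Put $\Delta=t_0-at$, and let $\mathcal D=\mathbb R$ if $a>0$ and $\mathcal D=[0,\infty)$ if $a=0$. Then $\Delta/t^m\in\mathcal D$, and $A+\lambda F_{yy}/2\not\equiv0$ for every $\lambda\in\mathcal D$.

Truncate the series for $b_\gamma$ at degree $m$. The resulting polynomial equals $t^mA$ when $t_0=at$, and its derivative in $t_0$ is $F_{yy}/2+o(1)$. Hence

$$b_\gamma=t^mA+\tfrac12\Delta F_{yy}+o(t^m+|\Delta|).$$

By compactness, $\|t^mA+\Delta F_{yy}/2\|\ge c(t^m+|\Delta|)$. It follows that, uniformly on $\Gamma_n$,

$$R_n(\gamma)=(1+o(1))\Big\{h_1^{4m}\Big\|A+\frac{\Delta}{2t^m}F_{yy}\Big\|^2+\frac{\Sigma}{nh_1}\Big\}. \tag{B.2}$$

Let $B=\min_{\lambda\in\mathcal D}\|A+\lambda F_{yy}/2\|^2>0$. The expression in braces is minimized at $h_1=c_1n^{-1/(4m+1)}$, with value $c_2n^{-4m/(4m+1)}$, where

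$$c_1=\Big(\frac{\Sigma}{4mB}\Big)^{1/(4m+1)},\qquad c_2=\Big(1+\frac1{4m}\Big)\frac{\Sigma}{c_1}.$$

The minimizer lies in $\Gamma_n$ for large $n$. Any sequence with $R_n/r_n\to1$ has $n^{1/(4m+1)}h_1\to c_1$ and $\Delta=O(t^m)$. Theorem 2.1 now gives (i).

If $m=\infty$, take $h_1=n^{-\varepsilon}$ and $t_0=at$, with $\varepsilon$ small. Lemma B.1 gives $r_n=O(n^{-1+\varepsilon})$, and (ii) follows from Theorem 2.1.

For (iii), note that $b_\gamma=tLF/2+O(t^2)$ on $\Gamma_n^0$. If $LF\not\equiv0$, the calculation above applies with $m=1$ and $B=\|LF\|^2/4$. If $LF\equiv0$, the model is balanced with $a=0$, and Lemma B.1 describes the bias on $\Gamma_n^0$ itself. □

**Lemma B.1.** *Suppose the model is balanced and $F_x\not\equiv0$ on $\mathbb R\times I$. Set $t_0=at$. If $m=\infty$, then $b_\gamma=O(t^k)$ for every $k$. If $m<\infty$, then $b_\gamma=t^mA+O(t^{m+1})$, where $A$ is not a constant multiple of $F_{yy}$.*

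*Proof.* Let $\mathcal L=\partial_x^2+a\partial_y^2$. Equation (4) is equivalent to $\mathcal Lu=Vu$.

*Case 1: $V$ is not constant.* The coefficient of $t$ in $b_\gamma$ vanishes. By (B.1), the coefficient $A$ of $t^2$ satisfies

$$fA=\tfrac18\big(\mathcal L^2u-Ff''''\big)+\tfrac{\kappa_4}{24}\big((\partial_x^4+a^2\partial_y^4)u-Ff''''\big).$$

From $\mathcal Lu=Vu$ and $f''=Vf$ we get

$$\mathcal L^2u=(V^2+V'')u+2V'u_x,\qquad f''''=(V^2+V'')f+2V'f'.$$

Thus $\mathcal L^2u-Ff''''=2fV'F_x$. Also $\partial_x^4+a^2\partial_y^4=\mathcal L^2-2a\partial_y^2\mathcal L+2a^2\partial_y^4$. Therefore

$$A=\frac{3+\kappa_4}{12}V'F_x+\frac{\kappa_4}{12}\big(a^2F_{yyyy}-aVF_{yy}\big),$$

and here $3+\kappa_4=\int v^4w(v)\,dv>0$.

Suppose $A=\lambda F_{yy}$. On a subinterval where $V'\ne0$, this can be written as

$$F_x=\mathcal QF,\qquad \mathcal Q=g_1(x)\partial_y^2+g_2(x)\partial_y^4,$$

with $g_1,g_2$ smooth. Let $\mathcal Q'$ have coefficients $g_1',g_2'$. Then $F_{xx}=(\mathcal Q'+\mathcal Q^2)F$, and (4) becomes

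$$\{\mathcal Q^2+\mathcal Q'+2(f'/f)\mathcal Q+a\partial_y^2\}F=0 .$$

By linear independence, every coefficient of this operator vanishes on the subinterval. The coefficient of $\partial_y^8$ gives $g_2=0$. That of $\partial_y^4$ then gives $g_1=0$, and that of $\partial_y^2$ gives $a=0$.

So $F_x=0$ on the subinterval. But when $a=0$, equation (4) says that $f^2F_x$ is constant in $x$ on $I$. Hence $F_x\equiv0$, a contradiction.

*Case 2: $V$ equals a constant $V_0$.* Put $z=a\partial_y^2$. On $\mathbb R\times I$ we have $\partial_x^{2j}u=(V_0-z)^ju$ and $\partial_x^{2j}f=V_0^jf$. So (B.1) becomes

$$\bar F_\gamma\sim\exp\Big\{\sum_{j\ge2}\frac{\kappa_{2j}t^j}{(2j)!}\,p_j(z)\Big\}F,\qquad p_j(z)=(V_0-z)^j+z^j-V_0^j .$$

If $a=0$, every term of the sum vanishes because $p_j(0)=0$.

Let $a>0$. For even $j$, the polynomial $p_j$ has degree $j$. For odd $j\ge3$, it has degree $j-1$ if $V_0\ne0$, and it is zero if $V_0=0$. So the first nonzero term, if there is one, has index $m$, and

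$$A=\frac{\kappa_{2m}}{(2m)!}\,p_m(a\partial_y^2)F .$$

Since $\deg p_m\ge2$, linear independence shows that $A$ is not a multiple of $F_{yy}$. □

**Proof of Corollary 3.2.** Part (i) and the second claim of (ii) follow from the table.

Suppose $w$ has compact support, $a>0$ and $m=\infty$. Then $\kappa_{4j}=0$ for all $j\ge1$. So the moment generating function $\mathsf m$ satisfies $\mathsf m(z)\mathsf m(iz)=1$ near zero, and hence everywhere. It is then an entire function of exponential type without zeros. Hadamard's theorem gives $\mathsf m(z)=e^{\lambda z}$, which contradicts unit variance.

For (iii), let $\phi$ be the standard normal density and let $\chi$ be a smooth, even, compactly supported density. For small $\varepsilon>0$, the kernel $w=\phi+\varepsilon\chi^{(2m)}$ satisfies Condition 2. Its moments agree with the normal ones below order $2m$ and differ at order $2m$. Use it in model (5) with $q=1$ and $\theta>0$. That model has $V=\theta^2\beta_1^2$, and by (C.1) below it is balanced with $a=\beta_1^2$. □

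**Proof of Theorem 3.3.** (i) With $z=(y-\mu)/\sigma$, equation (4) reads

$$\frac{\Psi''(z)}{\Psi'(z)}=-\frac{\sigma^2Lz}{(\mu'+\sigma'z)^2+a}. \tag{B.3}$$

For each $x$, the numerator is a real affine function of $z$. If $\sigma'\equiv0$ on $I$, the right side does not depend on $z$, which is impossible for a density on $\mathbb R$.

So $\sigma'\ne0$ at some point. There the numerator is not identically zero, and (B.3) is a rational function with poles at $(-\mu'\pm i\sqrt a)/\sigma'$. This function is the same for every $x\in I$. Hence $\sigma'$ is a nonzero constant and $\mu'$ is constant.

After an affine change of the argument of $\Psi$, we may take $\mu=y_0$ and $\sigma=|x-x_0|$. Equation (B.3) becomes

$$\frac{\Psi''(z)}{\Psi'(z)}=-\frac{2(1-k)z}{z^2+a},\qquad k=(x-x_0)\frac{f'(x)}{f(x)} .$$

This holds exactly when $k$ is constant and $\Psi'(z)\propto(a+z^2)^{k-1}$. Integrability requires $\nu=1-2k>0$. This proves both directions.

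(ii) Take a compact interval $I'\subset\mathcal U$ whose interior contains $I$. Let $\mathcal T_x$ be the exit time from $I'$ of the diffusion with generator $L$ started at $x$. By Itô's formula, for $\lambda\ge0$ the function $\varphi(x,\lambda)=Ee^{-\lambda\mathcal T_x}$ is the solution of $L\varphi=\lambda\varphi$ that equals one at both endpoints.

Given $X=x$, let $Y$ be $\sqrt{1+2a\mathcal T_x}$ times an independent standard normal variable, with $\mathcal T_x=0$ outside $I'$. Fourier inversion gives

$$F(y|x)=\frac12+\frac1\pi\int_0^\infty\frac{\sin\omega y}{\omega}\,e^{-\omega^2/2}\varphi(x,a\omega^2)\,d\omega .$$

By Rolle's theorem, $\varphi_x$ vanishes somewhere in $I'$. Since $(f^2\varphi_x)_x=\lambda f^2\varphi$ and $0\le\varphi\le1$, we get $|\varphi_x|\le C\lambda$. Induction gives $|\partial_x^k\varphi|\le C_k\lambda(1+\lambda)^k$ for $k\ge1$. We may therefore differentiate under the integral. This yields Condition 1 and (4) on the interior of $I'$. □

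## Appendix C: Proofs of Theorems 4.1, 4.2 and 5.1

In model (5), $F(y|x)=\Psi(y,\sigma(x))$, where

$$\Psi(y,\sigma)=\frac12+\frac1\pi\int_0^\infty\frac{\sin\omega y}{\omega}\,e^{-\sigma\vartheta(\omega)}\,d\omega,\qquad \vartheta(\omega)=\sqrt{\theta^2+\omega^2}-\theta .$$

We have $(\omega-\theta)^+\le\vartheta(\omega)\le\omega$. So $\Psi$ is real analytic for $\sigma>0$, and its derivatives are bounded when $\sigma$ is bounded away from zero. Thus Conditions 1 and 3 hold. Since $\vartheta^2+2\theta\vartheta=\omega^2$,

$$\Psi_{\sigma\sigma}-2\theta\Psi_\sigma+\Psi_{yy}=0 . \tag{C.1}$$

Put $\tau^2=\sum_{s=1}^q\beta_s^2h_s^2$ and $\Delta=h_0^2-\tau^2$. For $x\in I$, let $U$ have independent coordinates $U_s\sim N(x_s-\theta\beta_sh_s^2,\,h_s^2)$. Define

$$O_{s0}=\{U_s<0\},\qquad O_{s1}=\{U_s>1\},\qquad \pi_{se}(x)=P(O_{se}).$$

Let $x^{se}$ be $x$ with its $s$th coordinate replaced by $e\in\{0,1\}$. Let $\bar\Phi$ be the standard normal upper tail probability.

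**Proof of Theorem 4.1.** Let $\rho_n=\Sigma\delta^{-q}(\log n)^{q/2}/n$. Define $\gamma^0$ by $h_s^0=\delta/\sqrt{\log n}$ for $s\ge1$ and $\Delta=0$. It lies in $\Gamma_n$ for large $n$. At $\gamma^0$,

$$\pi_{se}(x)\le\exp\Big\{-\frac{(\delta-C(h_s^0)^2)^2}{2(h_s^0)^2}\Big\}\le Cn^{-1/2}.$$

Lemma C.1 below gives $\|b_{\gamma^0}\|^2=O(1/n)$, so $R_n(\gamma^0)\sim\rho_n$.

For the lower bound, fix $\varepsilon>0$ with $\delta+3\varepsilon<1/2$. Let $h_s$ be the largest covariate bandwidth, and put $p=\bar\Phi((\delta+\varepsilon)/h_s)$. Let $I_0=[\delta+3\varepsilon,1-\delta-3\varepsilon]^q$. Let $I_s$ be the same box with its $s$th side replaced by $[\delta,\delta+\varepsilon]$.

On $I_0$, all the probabilities $\pi_{s'e}$ are at most $\bar\Phi((\delta+2\varepsilon)/h_s)=o(p)$. The same holds on $I_s$, except that $\pi_{s0}\ge p$. By analyticity, $F_{yy}$ has positive norm over $I_0$, and $F(y|x)-F(y|x^{s0})$ has positive norm over $I_s$. Restricting (C.3) to these two boxes gives

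$$\|b_\gamma\|\ge c|\Delta|-o(p),\qquad \|b_\gamma\|\ge cp-C|\Delta| .$$

Together these imply, uniformly on $\Gamma_n$ for large $n$,

$$\|b_\gamma\|\ge c_\varepsilon(|\Delta|+p). \tag{C.2}$$

If $h_s\ge(\delta+2\varepsilon)/\sqrt{\log n}$, then $p^2\ge n^{-1+c}$ for some $c>0$, which is much larger than $\rho_n$.

Now take any sequence with $R_n(\gamma)\le(1+o(1))\rho_n$. Since $\varepsilon$ is arbitrary, every covariate bandwidth is at most $(1+o(1))\delta/\sqrt{\log n}$. The variance term alone is then at least $(1-o(1))\rho_n$. Hence $h_s\sim h_s^0$ for all $s\ge1$, and $\|b_\gamma\|^2=o(\rho_n)$. By (C.2), $\Delta=o(\rho_n^{1/2})$, so also $h_0\sim h_0^0$.

In particular $r_n\sim\rho_n$. Since $n\rho_n/\log\log n\to\infty$, Theorem 2.1 gives (i) and (ii). It also gives $\Delta=o_p(\rho_n^{1/2})$ at $\hat\gamma$.

On $\Gamma_n^0$ we have $\Delta=-\tau^2$ and $\pi_{se}=o(\tau^2)$. Thus

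$$R_n=(1+o(1))\{\tau^4\|F_{yy}\|^2/4+\Sigma/(nH)\}.$$

The minimum is asymptotic to a positive multiple of $n^{-4/(4+q)}$, and Theorem 2.1 gives (iii). □

**Lemma C.1.** *In the setting of Theorem 4.1, uniformly on $\mathbb R\times I$ as $\gamma\to0$,*

$$b_\gamma(y|x)=\tfrac12\Delta\{F_{yy}(y|x)+o(1)\}+\sum_{s,e}\pi_{se}(x)\{F(y|x)-F(y|x^{se})+o(1)\}. \tag{C.3}$$

*Proof.* Using a smooth cutoff, choose $\tilde\Psi$ on $\mathbb R^2$ that is bounded, has bounded derivatives, and equals $\Psi$ for $\sigma\ge\beta_0$. Let $N_0,N_1$ be standard normal variables, independent of each other and of $U$. Put $\Xi=\tilde\Psi(y+h_0N_0,\sigma(U))$ and $O=\bigcup_{s,e}O_{se}$.

Completing the square in $W_h(x-\cdot)f(\cdot)$ shows that $\bar F_\gamma(y|x)=E[\Xi\mid O^c]$. Hence

$$P(O^c)\,b_\gamma=(E\Xi-F)-E[(\Xi-F)\mathbf I(O)]. \tag{C.4}$$

For $0\le r\le1$, let

$$\sigma_r=\sigma(x)-r\theta\tau^2+\sqrt r\,\tau N_1,\qquad g(r)=E\tilde\Psi(y+\sqrt r\,h_0N_0,\sigma_r).$$

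Then $g(0)=F$ and $g(1)=E\Xi$. Gaussian integration by parts and (C.1) give

$$g'(r)=\tfrac12E\big[h_0^2\tilde\Psi_{yy}+\tau^2(\tilde\Psi_{\sigma\sigma}-2\theta\tilde\Psi_\sigma)\big]=\tfrac12\Delta\{F_{yy}+o(1)\}+O\big(\tau^2P(\sigma_r<\beta_0)\big).$$

The last probability increases with $r$. At $r=1$ it equals $P(\beta'U<0)\le\sum_s\pi_{s0}$. Therefore

$$E\Xi-F=\tfrac12\Delta\{F_{yy}+o(1)\}+o\Big(\sum_{s,e}\pi_{se}\Big).$$

Any two of the events $O_{se}$ are disjoint or independent. So replacing $\mathbf I(O)$ by $\sum_{s,e}\mathbf I(O_{se})$ in (C.4) costs $O((\sum\pi_{se})^2)$. Given $O_{se}$, the mean overshoot of $U_s$ beyond $e$ is at most $h_s$, and the other coordinates are unaffected. Thus $E[\Xi\mid O_{se}]=F(y|x^{se})+o(1)$. Since $P(O^c)\to1$, (C.3) follows. □

**Proof of Theorem 4.2.** Write $\partial_0=\partial_y$ and $\partial_s=\partial/\partial x_s$ for $s\ge1$. Let $L_sF=f^{-2}\partial_s(f^2\partial_sF)$. On each box, Taylor's theorem gives

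$$b_\gamma=\tfrac12\sum_{s=0}^qh_s^2L_sF+O(|\gamma|^4).$$

Let $\mathcal A_I$ be the set of probability vectors $(a_0,\dots,a_q)$ for which $\sum_sa_sL_sF=0$ on $\mathbb R\times I$. These sets are compact and shrink as $I$ grows. If none is empty, then some probability vector satisfies

$$\sum_sa_s\partial_s(f^2\partial_sF)=0\quad\text{on }\mathbb R^{q+1}.$$

Let $\chi$ be smooth, compactly supported and equal to one near the origin, and put $\chi_R=\chi(\cdot/R)$. Multiply the equation by $F\chi_R^2$, integrate by parts, and apply the Cauchy–Schwarz inequality. This gives

$$\iint f^2\chi_R^2\sum_sa_s(\partial_sF)^2\le4\iint f^2F^2\sum_sa_s(\partial_s\chi_R)^2\le\frac CR\int f^2\,dx .$$

The last step uses $|\partial_s\chi_R|\le C/R$ and the fact that $y$ ranges over an interval of length $O(R)$. Since $f$ is a bounded density, $\int f^2<\infty$. Letting $R\to\infty$ gives $a_s\partial_sF\equiv0$ for every $s$. This is impossible, because no $\partial_sF$ vanishes identically.

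Hence $\mathcal A_{I_*}$ is empty for some box $I_*$. For $I\supset I_*$, compactness gives $\|\sum_sh_s^2L_sF\|\ge c|\gamma|^2$. Therefore

$$R_n=(1+o(1))\Big\{\tfrac14\Big\|\sum_{s=0}^qh_s^2L_sF\Big\|^2+\frac\Sigma{nH}\Big\}.$$

Rescaling $\gamma$ by $n^{1/(4+q)}$ shows that $n^{4/(4+q)}r_n$ has a finite positive limit. Theorem 2.1 completes the proof. □

**Proof of Theorem 5.1.** Since $x$ is interior to $I$, Theorem 4.1(i) gives $\pi_{se}(x)=o_p(n^{-1/2})$ at $\hat\gamma$. We also have $\Delta=o_p(\rho_n^{1/2})$ there. By (C.3),

$$\sup_y|b_{\hat\gamma}(y|x)|=o_p(\rho_n^{1/2}).$$

Let $H^0=\prod_{s\ge1}h_s^0$. Consider the process $\mathbb Z_n(y,\gamma)=\sqrt{nH^0}\,S(y|x)$ on the set where $|y-q_\alpha(x)|\le1$ and $h_s/h_s^0\in[1/2,2]$ for $0\le s\le q$. Use the distance

$$d=|y-y'|+\sum_{s=0}^q|h_s-h_s'|/h_s^0 .$$

The conditional densities are uniformly bounded, so an increment of $\xi_j(y|x)$ has variance at most $Cd/H^0$. All bandwidths have order $(\log n)^{-1/2}$, so the increment is bounded by $(\log n)^Cd$. By Rosenthal's inequality, the increments of $\mathbb Z_n$ have $L^k$ norm at most $C_kd^{1/2}$ for every $k>2$. Thus $\mathbb Z_n$ is asymptotically equicontinuous. By Lyapunov's theorem,

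$$\mathbb Z_n(q_\alpha(x),\gamma^0)\xrightarrow{d}N\big(0,\ \alpha(1-\alpha)\nu_0/f(x)\big).$$

Now (A.1) and Lemma A.1 show that $\hat F(\cdot|x)$ is uniformly consistent near $q_\alpha(x)$. The conditional density is positive, so $\hat q_\alpha(x)$ is consistent. Evaluating (A.1) at $\hat q_\alpha(x)$ gives

$$0=\{F_y(q_\alpha(x)|x)+o_p(1)\}\{\hat q_\alpha(x)-q_\alpha(x)\}+\frac{\mathbb Z_n(q_\alpha(x),\gamma^0)+o_p(1)}{\sqrt{nH^0}} .$$

Since $\hat h_1\cdots\hat h_q/H^0\xrightarrow{p}1$, the theorem follows. □
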